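\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{The Gaussian scale bound for $(\epsilon,\delta)$-differential privacy holds for sums of logarithmically many log-concave noise vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S$ be a sum of $m$ independent log-concave random vectors in $\R^n$ with a common invertible covariance matrix, and let $z=-\log(4\delta(1-\delta))$. We prove that the smallest scale at which adding $S$ gives $(\epsilon,\delta)$-differential privacy is within a factor $1\pm\eta$ of the smallest scale for Gaussian noise with the same covariance, provided
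$m\ge C\left(\eta^{-1}\log(2n)+\eta^{-2}(\epsilon+z+\log(2/\eta))\right)$ for a universal constant $C$. The result covers all $\epsilon\ge0$, all $\delta\in(0,1)$, and every query. It requires no smoothness, symmetry, or independence between coordinates, and it extends to summands with different and singular covariances. The term $z/\eta^2$ is optimal up to a constant. In contrast, it can take on the order of $n$ summands for the distribution of $S$ to be close to Gaussian.
\end{abstract}

\section{Introduction}

Differential privacy limits how much one record can affect the distribution of a published result. Throughout, $\mathcal N$ is a symmetric set of pairs of databases, called neighbors, such as the pairs that differ by one record.

\begin{definition}[$(\epsilon,\delta)$-differential privacy \cite{DMNS,DKMMN}]
A randomized algorithm $M$ is $(\epsilon,\delta)$-differentially private when
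\[
\Pr(M(d)\in O)\le e^\epsilon\Pr(M(d')\in O)+\delta
\]
for every $(d,d')\in\mathcal N$ and every measurable set $O$.
\end{definition}

Let $q$ be an $\R^n$-valued function on databases and let $S$ be a random vector with invertible covariance $\Sigma$. We study the mechanism $q(d)+sS$ and ask how large the scale $s$ must be. With $|\cdot|$ the Euclidean norm, the relevant sensitivity is
\begin{equation}\label{eq:sens}
\Delta=\sup_{(d,d')\in\mathcal N}\left|\Sigma^{-1/2}(q(d)-q(d'))\right|,
\end{equation}
which we take to be positive and finite.

For Gaussian $S$ the answer is known and does not involve $n$. Let $\Phi$ and $\phi$ be the standard Gaussian distribution function and density. For $\epsilon\ge0$ and $\delta\in(0,1)$ there is a unique $\mu^*>0$ with
\begin{equation}\label{eq:mustar}
\max_{y\in\R}\left(\Phi(y+\mu^*)-e^\epsilon\Phi(y)\right)=\delta .
\end{equation}
Put $\sigma^*=1/\mu^*$. Balle and Wang \cite{BW} showed that the Gaussian Mechanism is $(\epsilon,\delta)$-differentially private exactly when $s\ge\sigma^*\Delta$. Starting from a condition of Le Ny and Pappas \cite{LP}, Vinterbo \cite{V20} gave a closed form bound for all $\epsilon>0$. It implies
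\begin{equation}\label{eq:closed}
\sigma^*\le\frac{\sqrt{z+\epsilon}+\sqrt z}{\epsilon\sqrt2},
\qquad z=\log\frac1{4\delta(1-\delta)} .
\end{equation}

Vinterbo derives this from a criterion for scalar noise with an even log-concave density. The passage from scalars to vectors, however, rests on the rotational invariance and product structure of the Gaussian. A later extension of the scalar criterion to other log-concave vectors was withdrawn \cite{V22}, and the dimension can matter a great deal. For example, let $S$ be uniform on $[-\sqrt3,\sqrt3]^n$, so that $\Sigma=I$. A shift of length $\Delta/s$ along the diagonal moves mass at least $1-\exp(-\Delta\sqrt n/(2\sqrt3 s))$ out of the cube. For $n=10^6$, $\epsilon=1$ and $\delta=10^{-6}$, this forces $s>2\cdot10^8\Delta$, while $s=6\Delta$ suffices for Gaussian noise.

Noise often arises as a sum, for instance when several parties each contribute a share \cite{DKMMN} or when quantization errors accumulate. Gaussian shares are convenient because their sum is again Gaussian. We show that for privacy, shares of any log-concave shape do almost equally well, and that few of them are needed.

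\subsection{Main contributions}

\begin{enumerate}
\item Theorem \ref{thm:main} determines the smallest private scale for a sum of independent log-concave vectors: it lies between $(1-\eta)\sigma^*\Delta$ and $(1+\eta)\sigma^*\Delta$. The only requirement is that no summand carries more than a fraction $h$ of the variance in any direction, where
\[
\frac1h\ge C\left(\frac{\log(2n)}\eta+\frac{\epsilon+z+\log(2/\eta)}{\eta^2}\right).
\]
For $m$ summands with equal covariances, $h=1/m$. Hence the closed form (\ref{eq:closed}), multiplied by $1+\eta$, calibrates all such noise (Corollary \ref{cor:closed}).
\item Theorem \ref{thm:lip} is the underlying inequality. For $\Sigma=I$ and \emph{every} measurable set $O$, the function $x\mapsto\Phi^{-1}(\Pr(S+x\in O))$ is $(1+\eta)$-Lipschitz, down to exponentially small probabilities. For Gaussian $S$ the constant is $1$.
\end{enumerate}

The proof realizes a shift of the sum by moving the summands along vector fields, an idea used for Fisher information by Artstein, Ball, Barthe and Naor \cite{ABBN}. Our fields are Stein kernels, obtained from a functional inequality as in Courtade, Fathi and Pananjady \cite{CFP}. They produce the desired shift only on average, and the usual way to absorb the remainder is to add Gaussian noise. The main step here, Lemma \ref{lem:coarse}, instead passes the remainder on to fresh summands, shrinking it geometrically while keeping Gaussian tails for the privacy cost. We also use the recent proof of the Kannan--Lov\'asz--Simonovits (KLS) conjecture \cite{BKL,BK}. Without it we lose one logarithmic factor (Remark \ref{rem:kls}).

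\section{Some further preliminaries}

The letters $c,C$ denote positive universal constants that may change from line to line. Constants with subscripts stay fixed. We write $x_+=\max(x,0)$ and $U(u)=\phi(\Phi^{-1}(u))$, and $G$ is a standard Gaussian variable independent of everything else. Let $\G$ be the set of bounded, continuously differentiable functions with bounded gradient, and let $\G_1$ consist of those with values in $[0,1]$. A random vector is \emph{log-concave} if it has a log-concave density on the affine hull of its support.

\begin{definition}
Let $X_1,\dots,X_m$ be independent, zero mean, log-concave vectors in $\R^n$ with covariances $\Sigma_i$, and let $\Sigma=\sum_i\Sigma_i$ be invertible. We call $S=\sum_iX_i$ a \emph{log-concave sum}. It has \emph{leverage at most $h$} if $\Sigma_i\preceq h\Sigma$ for all $i$. It is \emph{standardized} if $\Sigma=I$.
\end{definition}

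For a set $B$ of indices we write $S_B=\sum_{i\in B}X_i$ and $\Sigma_B=\sum_{i\in B}\Sigma_i$. We use the following known results.

\begin{itemize}
\item[(P1)] Linear images and independent sums of log-concave vectors are log-concave. A zero mean log-concave variable $\xi$ with variance $\tau^2>0$ satisfies $\E e^{|\xi|/(C\tau)}\le2$ and $\E|\xi|\ge c\tau$. See \cite{BGVV}.
\item[(P2)] If $W$ has a log-concave density $f$ on $\R^n$, then $\E\log(\sup f/f(W))\le n$ \cite{BM}.
\item[(P3)] If $X$ is log-concave with covariance at most $hI$, $g\in\G$, and $0$ is a median of $g(X)$, then $\E|g(X)|\le C\sqrt h\,\E|\nabla g(X)|$. This is the KLS theorem of Bizeul, Klartag and Lehec \cite[Theorem 1.1]{BKL}, which builds on a criterion of Song and Zhang (see also \cite{BK}), combined with the equivalence of the Poincar\'e and Cheeger inequalities for log-concave measures \cite{Mil}.
\item[(P4)] Let $S$ be standardized with leverage at most $h$, and let $B$ contain each index independently with probability $p$. Then $(p/2)I\preceq\Sigma_B\preceq2pI$ except with probability $2ne^{-p/(8h)}$. This is the matrix Chernoff bound \cite[Theorem 1.1]{Tropp}.
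\end{itemize}

We measure the privacy of a noise vector $S$ under infinitesimal shifts by
\[
J(S,v,a)=\sup_{g\in\G_1}\E\left[\ip v{\nabla g(S)}-a\,g(S)\right],\qquad v\in\R^n,\ a\in\R .
\]
For a standard Gaussian vector this equals $\E(|v|G-a)_+$. The quantity $J$ is positively homogeneous in $(v,a)$. It does not change when $S$ is translated, or when one invertible linear map is applied to both $S$ and $v$. Replacing $g$ by $1-g$ gives
\begin{equation}\label{eq:reflect}
J(S,v,a)=-a+J(S,-v,-a).
\end{equation}

The next two lemmas are versions of standard tools, namely the Bernstein inequality of Pinelis and Sakhanenko \cite{PS} and comparison by Gaussian interpolation (see, e.g., \cite{NPV}).

\begin{lemma}\label{lem:cosh}
For $\lambda>0$ and $x,y\in\R^n$,
\begin{equation}\label{eq:taylor}
\cosh(\lambda|x+y|)\le\cosh(\lambda|x|)+\lambda\sinh(\lambda|x|)\frac{\ip xy}{|x|}+\frac{\lambda^2}2|y|^2e^{\lambda|y|}\cosh(\lambda|x|),
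\end{equation}
where the middle term is $0$ if $x=0$. For independent integrable random vectors $\xi_i$,
\begin{equation}\label{eq:bern}
\E\cosh\Big(\lambda\Big|\sum_i(\xi_i-\E\xi_i)\Big|\Big)\le\exp\Big(2\lambda^2\sum_i\E\big[|\xi_i|^2e^{2\lambda|\xi_i|}\big]\Big).
\end{equation}
\end{lemma}

\begin{proof}
The Hessian of $\cosh(\lambda|x|)$ is at most $\lambda^2\cosh(\lambda|x|)I$, so (\ref{eq:taylor}) follows from Taylor's formula. Apply (\ref{eq:taylor}) with $y=\xi_i-\E\xi_i$ for one $i$ at a time. The middle term has mean zero. Since $t^2e^{\lambda t}$ is convex and increasing for $t\ge0$, we have $\E[|y|^2e^{\lambda|y|}]\le4\E[|\xi_i|^2e^{2\lambda|\xi_i|}]$. This gives (\ref{eq:bern}).
\end{proof}

\begin{lemma}\label{lem:compare}
Let $L$ and $T$ be integrable real random variables with $\E[Lf(L)]=\E[Tf'(L)]$ for all $f\in\G$. Then for $\sigma>0$ and $a\in\R$,
\[
-\frac{\E(\sigma^2-T)_+}\sigma\le\E(L-a)_+-\E(\sigma G-a)_+\le\frac{\E(T-\sigma^2)_+}\sigma .
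\]
\end{lemma}

\begin{proof}
The derivatives of $\E(y+\tau G)_+$ in $y$ and $\tau$ are $\Phi(y/\tau)$ and $\phi(y/\tau)$. For $0<t<1$ put $\tau=\sigma\sqrt{1-t}$ and $Y=(\sqrt tL-a)/\tau$. Then
\[
\frac d{dt}\E(\sqrt tL+\tau G-a)_+=\frac{\E[L\Phi(Y)]}{2\sqrt t}-\frac{\sigma^2\E\phi(Y)}{2\tau}=\frac{\E[(T-\sigma^2)\phi(Y)]}{2\tau}.
\]
Integrate, using $0\le\phi\le1$ and $\int_0^1dt/(2\tau)=1/\sigma$.
\end{proof}

\section{The scale bound for log-concave sums}

We begin with the vector fields along which a single summand is moved.

\begin{lemma}\label{lem:field}
There is a universal $K\ge1$ with the following property. Let $X$ be zero mean and log-concave with covariance $\Gamma\preceq hI$, and let $v$ be a unit vector. Then there is a measurable $w:\R^n\to\R^n$ with $\E w(X)=\Gamma v$ such that
\begin{gather}
\E[\ip Xv g(X)]=\E\ip{w(X)}{\nabla g(X)}\quad\text{for all }g\in\G,\label{eq:stein}\\
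\E\big[|w(X)|^2e^{2|w(X)|/(Kh)}\big]\le Kh\ip{\Gamma v}v.\label{eq:wmom}
\end{gather}
Furthermore,
\begin{equation}\label{eq:xmom}
\E\big[\ip Xv^2e^{|\ip Xv|/(K\sqrt h)}\big]\le K\ip{\Gamma v}v .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau^2=\ip{\Gamma v}v\le h$. If $\tau=0$, take $w=0$. Otherwise (P1) gives (\ref{eq:xmom}), and $\xi=\ip Xv/(C\tau)$ satisfies $\E e^{|\xi|}\le2$. Below, all functions are evaluated at $X$.

Let $\Psi(t)=(1+t)\log(1+t)-t$ for $t\ge0$. Its convex conjugate is $\Psi^*(t)=e^t-1-t$. As $\Psi'$ is concave and vanishes at $0$, we have $\Psi^*(\Psi'(t))=t\Psi'(t)-\Psi(t)\le\Psi(t)$. Young's inequality then gives $\Psi'(t)b\le\Psi(t)+\Psi(b)$ for $b\ge0$.

Let $\kappa=C\sqrt h$ be the constant in (P3), and let $g\in\G$ have median $0$. Following Bobkov and Houdr\'e \cite{BH}, we apply (P3) to $\sign(g)\Psi(|g|)$ and get
\[
\E\Psi(|g|)\le\kappa\E\big[\Psi'(|g|)|\nabla g|\big]\le\tfrac12\E\Psi(|g|)+\tfrac12\E\Psi(2\kappa|\nabla g|).
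\]
Therefore
\begin{equation}\label{eq:dual}
\E[\xi g]\le\E\Psi^*(|\xi|)+\E\Psi(|g|)\le1+\E\Psi(2\kappa|\nabla g|).
\end{equation}
Since $\E\xi=0$, the outer inequality holds for every $g\in\G$. Applied to multiples of $g$, it shows that $\E[\xi g]=0$ if $\nabla g=0$ almost surely. So $2\kappa\nabla g\mapsto\E[\xi g]$ is a well defined linear functional on a subspace of the square integrable vector fields.

By (\ref{eq:dual}), this functional is dominated by the convex function $H\mapsto1+\E\Psi(|H|)$, which is at most $1+\E|H|^2/2$. The Hahn--Banach and Riesz theorems give a square integrable field $w_0$ with
\[
\E[\xi g]=2\kappa\E\ip{w_0}{\nabla g},\qquad\E\ip{w_0}H\le1+\E\Psi(|H|)
\]
for all $g\in\G$ and all square integrable $H$. Take $H=(e^{|w_0|}-1)w_0/|w_0|$ where $0<|w_0|\le k$, and $H=0$ elsewhere. Letting $k\to\infty$ yields $\E\Psi^*(|w_0|)\le1$, and hence $\E e^{|w_0|}\le4$.

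The field $w=2\kappa C\tau w_0$ satisfies (\ref{eq:stein}). It satisfies (\ref{eq:wmom}) for large $K$, because $|w|$ is a constant multiple of $\sqrt h\,\tau|w_0|\le h|w_0|$. Finally, take $g(x)=k\tanh(\ip xu/k)$ in (\ref{eq:stein}) and let $k\to\infty$. This gives $\E\ip wu=\ip{\Gamma v}u$ for all $u$.
\end{proof}

For a standardized sum with leverage at most $h$, let $w_{i,v}$ be the field that Lemma \ref{lem:field} provides for $X_i$ and $v$.

\begin{corollary}\label{cor:conc}
Let $0<\theta\le1$, $h\le\theta^2/(8K)$, and $\beta=e^{-\theta^2/(8Kh)}$. For every unit vector $v$ and every index set $A$,
\[
\E\Big(\Big|\sum_{i\in A}w_{i,v}(X_i)-\Sigma_Av\Big|-\theta\Big)_+\le\theta\beta .
\]
\end{corollary}

\begin{proof}
Let $\lambda=\theta/(4Kh)$. By (\ref{eq:wmom}), the right side of (\ref{eq:bern}) for $\xi_i=w_{i,v}(X_i)$ is at most $e^{2\lambda^2Kh}$. Now use $(x-\theta)_+\le2\lambda^{-1}e^{-\lambda\theta}\cosh(\lambda x)$ and $2/\lambda\le\theta$.
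\end{proof}

The next bound grows with the dimension. We will only use it on shifts, or on events, that are exponentially small.

\begin{lemma}\label{lem:crude}
Let $W$ be zero mean and log-concave in $\R^n$ with covariance at least $I/2$. Then $\E\ip r{\nabla g(W)}\le Cn|r|$ for all $r\in\R^n$ and $g\in\G_1$.
\end{lemma}

\begin{proof}
Let $f$ be the upper semicontinuous density of $W$, and let $\psi=\log(\sup f/f)\ge0$. For a unit vector $v$, reweight the law of $W$ by the factor $1+(\sign\ip Wv-\E\sign\ip Wv)/2$, which lies in $[0,2]$ and has mean $1$. The barycenter $b$ of the new law has $\ip bv=\E|\ip Wv|/2\ge c$ by (P1). It has $\psi(b)\le2n$ by Jensen's inequality and (P2). As $v$ was arbitrary, the closed convex set $\{\psi\le2n\}$ contains the ball of radius $c$ about the origin.

Let $|b|\le c$ and $0<t<1$. Log-concavity gives $f((1-t)x+tb)\ge e^{-2nt}f(x)$. A change of variables then shows
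\[
\E g(W+t(b-W))\le(1-t)^{-n}e^{2nt}\E g(W).
\]
Differentiating at $t=0$ gives $\E\ip{b-W}{\nabla g(W)}\le3n\E g(W)$. Adding the same inequality for $-b$ and $1-g$, we obtain $2\E\ip b{\nabla g(W)}\le3n$.
\end{proof}

We now remove the dimension from this bound. At this stage we allow a constant factor loss relative to the Gaussian.

\begin{lemma}\label{lem:coarse}
There are universal $c_1,C_1$ such that every standardized log-concave sum $S$ with leverage at most $h\le c_1/\log(2n)$ satisfies
\[
J(S,v,a)\le\E(C_1|v|G-a)_++C_1|v|e^{-c_1/h}\qquad\text{for all }v\in\R^n,\ a\in\R.
\]
\end{lemma}

\begin{proof}
The case $v=0$ is trivial. By homogeneity and (\ref{eq:reflect}), we may assume $|v|=1$ and $a\ge0$. We take $c_1$ as small as needed.

\emph{Random batches.} Let $\ell=\lfloor1/(4h)\rfloor\ge1/(8h)$. Independently of the $X_i$, draw disjoint index sets $B_1,\dots,B_\ell$ in turn, putting each index not yet used into $B_j$ independently with probability $h$. Let
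\[
P_j=I-\Sigma_{B_1\cup\dots\cup B_j},\qquad\Ev_j=\{P_j\succeq I/2\}.
\]
The events $\Ev_j$ decrease with $j$. Each index is used independently with probability $1-(1-h)^\ell\in[1/9,1/4]$. By (P4),
\begin{equation}\label{eq:pool}
1-\Pr(\Ev_\ell)\le2ne^{-c/h}.
\end{equation}

\emph{Passing on the shift.} Let $\gamma>0$ be a universal constant chosen below, and let $\lambda=\gamma\ell/16$. Fix a finite $1/4$-net of the unit sphere, so that only finitely many fields are involved. Start with $r_0=v$. Given $r_{j-1}$, let $v_j$ be the first point of the net within $1/4$ of $r_{j-1}/|r_{j-1}|$, or any fixed point of the net if $r_{j-1}=0$. Define
\[
t_j=\frac\gamma\lambda\tanh(\lambda|r_{j-1}|),\qquad
D_j=\frac1h\sum_{i\in B_j}w_{i,v_j}(X_i),\qquad
Z_j=\frac1h\sum_{i\in B_j}\ip{X_i}{v_j},
\]
and set $r_j=r_{j-1}-t_jD_j$ and $Z=\sum_{j\le\ell}t_jZ_j$.

Fix the batches for a moment. Then $t_j$ and $v_j$ depend only on summands in earlier batches. For $i\in B_j$ we can therefore condition on all other summands and apply (\ref{eq:stein}) to $X_i$. Summing over $i$ and $j$ gives, for every realization of the batches and every $g\in\G_1$,
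\begin{equation}\label{eq:ibp}
\E\ip v{\nabla g(S)}=\E[Zg(S)]+\E\ip{r_\ell}{\nabla g(S)}.
\end{equation}
On $\Ev_\ell$, the unused summands add up to a log-concave vector with covariance at least $I/2$, independent of the used ones. Lemma \ref{lem:crude} then bounds the last term of (\ref{eq:ibp}) by $Cn\E|r_\ell|$. Off $\Ev_\ell$, we bound the left side of (\ref{eq:ibp}) by $Cn$, applying Lemma \ref{lem:crude} to $S$. Averaging over the batches yields
\begin{equation}\label{eq:three}
J(S,v,a)\le\E(Z-a)_++Cn\E[|r_\ell|1_{\Ev_\ell}]+Cn(1-\Pr(\Ev_\ell)).
\end{equation}

\emph{The remainder.} Let $\F_j$ be generated by the first $j$ batches and the summands in them. Given $\F_{j-1}$, the vector $D_j$ is a sum of the independent terms $h^{-1}1_{\{i\in B_j\}}w_{i,v_j}(X_i)$ over the unused $i$. Its mean is $P_{j-1}v_j$, which has norm at most $1$. By (\ref{eq:bern}) and (\ref{eq:wmom}),
\[
\E\big[\cosh(|D_j-P_{j-1}v_j|/K)\mid\F_{j-1}\big]\le e^{2/K}.
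\]
Hence $\E[|D_j|^2e^{|D_j|/(2K)}\mid\F_{j-1}]\le K'$ for a universal $K'$. We choose $\gamma=\min\{1/(2K),1/(4K')\}$.

Let $V(r)=\cosh(\lambda|r|)-1$ and $x=\lambda|r_{j-1}|$. On $\Ev_{j-1}$ we have $\ip{P_{j-1}v_j}{r_{j-1}}\ge(\frac12-\frac14)|r_{j-1}|$. Since $\lambda t_j=\gamma\tanh x\le1/(2K)$, inequality (\ref{eq:taylor}) shows that on $\Ev_{j-1}$,
\begin{align*}
\E[V(r_j)\mid\F_{j-1}]&\le V(r_{j-1})-\frac\gamma4\tanh x\sinh x+\frac{\gamma^2K'}2\tanh^2x\cosh x\\
&\le V(r_{j-1})-\frac\gamma8\,\frac{\sinh^2x}{\cosh x}\le\Big(1-\frac\gamma8\Big)V(r_{j-1}).
\end{align*}
As the $\Ev_j$ decrease, it follows that $\E[V(r_\ell)1_{\Ev_\ell}]\le e^{-\gamma\ell/8}e^\lambda=e^{-\lambda}$. With $V(r)\ge\lambda^2|r|^2/2$, this gives
\begin{equation}\label{eq:rem}
\E[|r_\ell|1_{\Ev_\ell}]\le\sqrt2\,\lambda^{-1}e^{-\lambda/2}\le Ce^{-c/h}.
\end{equation}

\emph{The cost.} We have $t_j\le16/\ell\le128h$. Let $\alpha_0=1/(128K\sqrt h)$, which is at least $1$ for small $c_1$. For $0\le\alpha\le\alpha_0$, the number $b=\alpha t_j/h$ satisfies $b\le128\alpha\le1/(K\sqrt h)$. From $e^y\le1+y+y^2e^{|y|}/2$ and (\ref{eq:xmom}),
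\[
\E[e^{\alpha t_jZ_j}\mid\F_{j-1}]\le\prod_i\Big(1+\frac{hb^2K}2\ip{\Sigma_iv_j}{v_j}\Big)\le e^{C_0h\alpha^2}
\]
for a universal $C_0$. Thus $\E e^{\alpha Z}\le e^{C_0\alpha^2}$, and $\E(Z-a)_+\le e^{C_0\alpha^2-\alpha a}$ for $1\le\alpha\le\alpha_0$.

Take $\alpha=\min\{1+a/(2C_0),\alpha_0\}$. In the first case the exponent equals $C_0-a^2/(4C_0)$. In the second case it is at most $C_0(2\alpha_0-\alpha_0^2)\le C-c/h$. For large $C_1$,
\[
\E(C_1G-a)_+\ge C_1\phi(2+a/C_1)\ge e^{C_0-a^2/(4C_0)}.
\]
Consequently $\E(Z-a)_+\le\E(C_1G-a)_++Ce^{-c/h}$.

Inserting this, (\ref{eq:pool}) and (\ref{eq:rem}) into (\ref{eq:three}) leaves an additive error of $Cn^2e^{-c/h}$. Since $n^2\le e^{2c_1/h}$, the lemma follows for small $c_1$ and large $C_1$.
\end{proof}

To recover the Gaussian constant, we let most of the summands carry almost all of the shift, and apply Lemma \ref{lem:coarse} to a small reserve.

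\begin{lemma}\label{lem:sharp}
There are universal $c_2>0$ and $C_2\ge1$ with the following property. Let $0<\theta\le1/2$, and let $S$ be a standardized log-concave sum with leverage at most $h\le c_2\min\{\theta/\log(2n),\theta^2\}$. Then for every unit vector $v$ and every $g\in\G_1$ with $0<\E g(S)<1$,
\[
\E\ip v{\nabla g(S)}\le(1+C_2\theta)\,U(\E g(S))+C_2e^{-c_2\theta^2/h}.
\]
\end{lemma}

\begin{proof}
By (P4) there is an index set $B$ with $(\theta/2)I\preceq\Sigma_B\preceq2\theta I$. The sum $\Sigma_B^{-1/2}S_B$ is standardized and has leverage at most $2h/\theta$. With $\kappa=C_1\sqrt{2/\theta}$, Lemma \ref{lem:coarse} gives
\begin{equation}\label{eq:reserve}
J(S_B,r,a)\le\E(\kappa|r|G-a)_++\kappa|r|e^{-c_1\theta/(2h)}\qquad\text{for all }r,a.
\end{equation}
Let $A$ be the complement of $B$, and put
\[
L=\ip{S_A}v,\qquad R=v-\sum_{i\in A}w_{i,v}(X_i).
\]
The mean of $R$ is $\Sigma_Bv$, of norm at most $2\theta$. Corollary \ref{cor:conc} therefore gives $\E(|R|-3\theta)_+\le\theta\beta$, and in particular $\E|R|\le4\theta$.

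Apply (\ref{eq:stein}) to each $X_i$ with $i\in A$. Then condition on these summands and use (\ref{eq:reserve}). For every $a\in\R$ we get
\begin{align*}
\E[\ip v{\nabla g(S)}-ag(S)]&=\E[\ip R{\nabla g(S)}-(a-L)g(S)]\\
&\le\E(L+\kappa|R|G-a)_++4\kappa\theta e^{-c_1\theta/(2h)}\\
&\le\E(L+3\kappa\theta G-a)_++Ce^{-c\theta^2/h}.
\end{align*}
The last step uses $\kappa\theta\le C_1$ and the fact that $\E(y+\tau G)_+$ is nondecreasing and $1$-Lipschitz in $\tau\ge0$.

By (\ref{eq:stein}) and Gaussian integration by parts, the pair
\[
L'=L+3\kappa\theta G,\qquad T'=1-\ip Rv+18C_1^2\theta
\]
satisfies the hypothesis of Lemma \ref{lem:compare}. Let $\sigma=1+(3+18C_1^2)\theta$. Then $(T'-\sigma^2)_+\le(|R|-3\theta)_+$, so $\E(L'-a)_+\le\E(\sigma G-a)_++\theta\beta$. With $u=\E g(S)$, we have shown
\[
\E\ip v{\nabla g(S)}\le au+\E(\sigma G-a)_++Ce^{-c\theta^2/h}.
\]
For $a=-\sigma\Phi^{-1}(u)$, the first two terms on the right add up to $\sigma U(u)$.
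\end{proof}

For $y\in[-\infty,\infty]$, let $[y]_\rho$ be the point of $[-\rho,\rho]$ nearest to $y$. We pass to finite shifts by integrating a differential inequality, as is done in randomized smoothing \cite{Yang}.

\begin{theorem}[Shifts of log-concave sums]\label{thm:lip}
There is a universal $C$ with the following property. Let $0<\eta<1$ and $\rho>0$. Let $S$ be a standardized log-concave sum in $\R^n$ with leverage at most $h$, where
\[
\frac1h\ge C\left(\frac{\log(2n)}\eta+\frac{\rho^2+\log(2/\eta)}{\eta^2}\right).
\]
Then for every measurable $O\subseteq\R^n$, the function $x\mapsto\big[\Phi^{-1}(\Pr(S+x\in O))\big]_\rho$ is $(1+\eta)$-Lipschitz on $\R^n$.
\end{theorem}

\begin{proof}
Take $\theta=\eta/(2C_2)$. For large $C$, Lemma \ref{lem:sharp} applies and its additive error is at most $\eta\phi(\rho)/2$. Let $g\in\G_1$, let $v$ be a unit vector, and let $u(t)=\E g(S+x+tv)$. Whenever $|\Phi^{-1}(u(t))|\le\rho$, we have $U(u(t))\ge\phi(\rho)$, and Lemma \ref{lem:sharp} for $\pm v$ gives $|u'(t)|\le(1+\eta)U(u(t))$. The derivative of $\Phi^{-1}$ is $1/U$. Hence $[\Phi^{-1}(u(t))]_\rho$ is $(1+\eta)$-Lipschitz in $t$. To finish, fix two points $x,x'$ and approximate $1_O$ by functions in $\G_1$, in $L^1$ of the sum of the laws of $S+x$ and $S+x'$.
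\end{proof}

\begin{theorem}[$(\epsilon,\delta)$-differential privacy of log-concave sums]\label{thm:main}
There is a universal $C$ with the following property. Let $\epsilon\ge0$ and $\delta,\eta\in(0,1)$, and let $z=-\log(4\delta(1-\delta))$. Let $S$ be a log-concave sum in $\R^n$ with leverage at most $h$, where
\begin{equation}\label{eq:cond}
\frac1h\ge C\left(\frac{\log(2n)}\eta+\frac{\epsilon+z+\log(2/\eta)}{\eta^2}\right).
\end{equation}
Let $q$ have sensitivity $\Delta$ as in (\ref{eq:sens}). Then the mechanism $q(d)+sS$
\begin{itemize}
\item[(i)] is $(\epsilon,\delta)$-differentially private if $s\ge(1+\eta)\sigma^*\Delta$, and
\item[(ii)] is not $(\epsilon,\delta)$-differentially private if $0<s<(1-\eta)\sigma^*\Delta$.
\end{itemize}
\end{theorem}

\begin{proof}
Applying $\Sigma^{-1/2}$ to the output, we may assume $\Sigma=I$. Put $\rho_0=|\Phi^{-1}(\delta)|$ and $\rho=\rho_0+\mu^*+1$.

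We first bound these quantities, using $\min\{\delta,1-\delta\}\ge e^{-z}/4$ and $\Phi(-y)\le e^{-y^2/2}/2$ for $y\ge0$. These give $\rho_0^2\le2(z+\log2)$. Taking $y=-\mu^*/2$ in (\ref{eq:mustar}) gives $1-\delta\le e^{\epsilon-(\mu^*)^2/8}$. Equation (\ref{eq:mustar}) also gives $\delta\le\mu^*$. Thus
\begin{equation}\label{eq:rho}
\rho^2\le C(1+\epsilon+z),\qquad\mu^*\ge e^{-z}/4.
\end{equation}
In particular, (\ref{eq:cond}) lets us apply Theorem \ref{thm:lip} with this $\rho$.

(i) Suppose some output set has probabilities $u_0$ and $u_1$ under two neighbors, with $u_1>e^\epsilon u_0+\delta$. Let $y_k=\Phi^{-1}(u_k)$. By (\ref{eq:mustar}), $y_1-y_0>\mu^*$. Since $u_1>\delta$ and $u_0<1-\delta$, the interval $[y_0,y_1]$ meets $[-\rho_0,\rho_0]$. It therefore either lies inside $[-\rho,\rho]$ or covers a part of it of length at least $\mu^*+1$. In both cases $[y_1]_\rho-[y_0]_\rho>\mu^*$. But Theorem \ref{thm:lip} bounds this difference by $(1+\eta)\Delta/s\le\mu^*$, a contradiction.

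(ii) There are neighbors with $q(d')-q(d)=s\mu v$, where $|v|=1$ and $\mu>\mu^*/(1-\eta)$. Let $L=\ip Sv$, with distribution function $F$. As $L$ is log-concave, $F$ is continuous, and it is strictly increasing where $0<F<1$.

Let $y^*$ attain the maximum in (\ref{eq:mustar}). As in (i), the interval $[y^*,y^*+\mu^*]$ meets $[-\rho_0,\rho_0]$, so it lies in $[-\rho,\rho]$. Choose $x<x'$ with $F(x)=\Phi(y^*)$ and $F(x')=\Phi(y^*+\mu^*)$. Then $U(F(t))\ge\phi(\rho)$ on $[x,x']$. We claim that $x'-x\le\mu^*/(1-\eta)$.

Let $\theta=\eta/5$ and $T=\sum_i\ip{w_{i,v}(X_i)}v$. By (\ref{eq:stein}), the pair $(L,T)$ satisfies the hypothesis of Lemma \ref{lem:compare}. By Corollary \ref{cor:conc}, (\ref{eq:cond}) and (\ref{eq:rho}),
\[
\E(|T-1|-\theta)_+\le\theta\beta,\qquad\beta\le\phi(\rho)\min\{1,\mu^*\}.
\]
For $t\in[x,x']$, Lemma \ref{lem:compare} with $\sigma=\sqrt{1-\theta}$ gives
\begin{align*}
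\E[L1_{\{L>t\}}]&=\E(L-t)_++t(1-F(t))\\
&\ge\E\big[(\sigma G-t)1_{\{G>\Phi^{-1}(F(t))\}}\big]+t(1-F(t))-2\theta\beta\\
&=\sigma U(F(t))-2\theta\beta\ge(1-3\theta)U(F(t)).
\end{align*}
Let $k(t)=1/U(F(t))$ on $[x,x']$ and $k(t)=0$ elsewhere, and let $f(y)=\int_{-\infty}^yk(t)\,dt$. Note that $\E k(L)=\mu^*$. Since $L$ has no atoms, the identity $\E[Lf(L)]=\E[Tk(L)]$ follows by approximating $k$ with continuous functions. Hence
\[
(1-3\theta)(x'-x)\le\int k(t)\E[L1_{\{L>t\}}]\,dt=\E[Tk(L)]\le(1+\theta)\mu^*+\frac{\theta\beta}{\phi(\rho)}\le(1+2\theta)\mu^* .
\]
As $(1+2\theta)/(1-3\theta)\le1/(1-5\theta)$, the claim follows.

Now $x+\mu>x'$. The half-space $\{y:\ip{y-q(d')}v\le sx\}$ has probability $F(x)$ under $d'$. Under $d$ it has probability $F(x+\mu)>F(x')=e^\epsilon F(x)+\delta$.
\end{proof}

\begin{corollary}\label{cor:closed}
Let $X_1,\dots,X_m$ be independent, zero mean, log-concave vectors in $\R^n$ with identity covariance, and let $q$ have Euclidean sensitivity $\Delta$. If $\epsilon>0$ and $m$ is at least the right side of (\ref{eq:cond}), then $q(d)+s(X_1+\dots+X_m)/\sqrt m$ is $(\epsilon,\delta)$-differentially private for
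\[
s\ge(1+\eta)\frac\Delta{\epsilon\sqrt2}\left(\sqrt{z+\epsilon}+\sqrt z\right).
\]
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:main}(i) for $h=1/m$ with (\ref{eq:closed}).
\end{proof}

\begin{remark}\label{rem:kls}
The KLS theorem enters only through (P3). Klartag \cite{Kla} proved (P3) with $\sqrt{h\log(2n)}$ in place of $\sqrt h$. Since $h$ is only an upper bound on the leverage, his result alone gives Theorems \ref{thm:lip} and \ref{thm:main} with the required lower bound on $1/h$ multiplied by $C\log(2n)$.
\end{remark}

\begin{remark}
Suppose each of $m$ parties rounds its vector to a common lattice, using independent subtractive dither. Each error is uniform on the Voronoi cell and independent of the data \cite{ZF}. The cell is convex, so the total error is a log-concave sum with $h=1/m$. If only the decoded total is released, and the dither is kept secret, then Theorem \ref{thm:main} applies. Quantization error alone thus gives nearly the privacy of the Gaussian Mechanism with the same covariance, for every lattice.
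\end{remark}

\begin{remark}
Summands of rank one are allowed. Let $H$ be an $N\times n$ matrix of rank $n$, and let $\xi\in\R^N$ have independent log-concave entries with mean $0$ and variance $1$, for instance Laplace or uniform. The least squares estimate of $q(d)$ from $Hq(d)+s\xi$ is $q(d)+s(H^\top H)^{-1}H^\top\xi$. Theorem \ref{thm:main} applies to the release of this estimate. Here $\Delta$ is the Euclidean sensitivity of $Hq$, and $h$ is the largest leverage score of a row of $H$.
\end{remark}

\section{Illustrating the constraints on leverage}

Two scalar examples show that (\ref{eq:cond}) must depend on $\delta$, $\eta$ and $\epsilon$. Both have $h=1/m$.

The first shows that the term $z/\eta^2$ cannot be improved by more than a constant factor. Fix $\epsilon>0$ and $0<\eta\le1/4$. Let $Y$ be a sum of $m$ independent standard exponential variables, with density $f$ and distribution function $F$, and let $S=(Y-m)/\sqrt m$. Put
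\[
y=2\eta,\qquad x_m=(1-y)m,\qquad\delta_m=\exp\left(-\frac{my^2}{2(1-y)}\right).
\]
For $\delta=\delta_m$ and large $m$ we have $z\le\log(1/\delta_m)\le4\eta^2m$, that is, $1/h\ge z/(4\eta^2)$. We check that the scale $s=(1+\eta)\sigma^*\Delta$ is nevertheless not private.

By Cram\'er's theorem, $-m^{-1}\log F(x_m)$ tends to $-y-\log(1-y)$, which is less than $y^2/(2(1-y))$. So $\delta_m=o(F(x_m))$. On $(0,x_m]$ we have $(\log f)'\ge k_m$, where $k_m=(m-1)/x_m-1\to y/(1-y)$. Therefore $F(x_m-t)\le e^{-k_mt}F(x_m)$ for $t\ge0$. A change of $\Delta$ in the query corresponds to shifting $Y$ by $t_m=\sqrt m/((1+\eta)\sigma^*)$. By (\ref{eq:closed}),
\[
\liminf_{m\to\infty}k_mt_m\ge\frac\epsilon{(1+\eta)\sqrt{1-2\eta}}>\epsilon .
\]
Thus $F(x_m)-e^\epsilon F(x_m-t_m)$ is eventually at least a fixed positive multiple of $F(x_m)$, and so exceeds $\delta_m$.

The second example shows that $1/h$ must grow linearly in $\epsilon$. Let the $X_i$ be uniform on $[-\sqrt{3/m},\sqrt{3/m}]$, so that the support of $S$ has length $2\sqrt{3m}$. For $\delta=1/2$, (\ref{eq:closed}) gives $\sigma^*\le1/\sqrt{2\epsilon}$. Even at $s=2\sigma^*\Delta$, the shift $\Delta/s$ is at least $\sqrt{\epsilon/2}$. When $\epsilon>24m$, the two output distributions have disjoint supports.

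\section{Comparing with earlier bounds}

Exact privacy conditions are known for even log-concave scalar noise \cite{V22}. For vectors, there are results for particular pairings of noise and norm \cite{AD} and for generalized Gaussian noise \cite{ZOZ}. Sums of non-Gaussian shares have been analyzed for specific laws with independent coordinates, such as the binomial \cite{cpSGD} and the discrete Gaussian \cite{KLS21}. Hegazy et al.\ \cite{HLLD} design quantizers whose aggregate error is exactly Gaussian. Theorem \ref{thm:main} needs neither a specific law nor independent coordinates, although it does not cover discrete noise.

The closest result in differential privacy is the central limit theorem of Dong, Su and Zhang \cite{DSZ}. For a class of log-concave densities, they show that the privacy curve becomes Gaussian for \emph{most} directions of the shift as $n\to\infty$. Differential privacy concerns the worst direction, and usually a very small $\delta$. Theorem \ref{thm:main} handles both, at the price of requiring a sum.

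Central limit theorems in entropy for log-concave sums \cite{CFP,EMZ} give closeness to the Gaussian in total variation. No argument through such closeness can reach the range of Theorem \ref{thm:main}. To see this, let the coordinates $S^{(j)}$ of $S$ be independent copies of $(Y-m)/\sqrt m$ from the previous section. The statistic $n^{-1}\sum_j(S^{(j)})^3$ has mean $2/\sqrt m$, against $0$ for a Gaussian vector. In both cases its variance is $O(1/n)$. So the total variation distance tends to $1$ whenever $m=o(n)$. Central limit theorems with logarithmic dependence on $n$ do exist for rectangles \cite{FK}, but privacy must hold for all measurable sets.

Fisher information is the second moment of the score, whose tails $J$ measures. Its convergence for sums was studied in \cite{ABBN,JB}, and with added Gaussian noise in \cite{CFP}. Recent work constructs densities with small Fisher information inside a given convex body \cite{CS,Harge}. A second moment bound alone controls tails at a polynomial rate, so it cannot give the factor $\sqrt{\log(1/\delta)}$ in (\ref{eq:closed}).

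\section{Discussion}

For log-concave noise spread over enough independent parts, the covariance determines the private scale up to a factor close to $1$. When $\epsilon$ and $\eta$ are fixed and $\delta\le1/(2n)$, on the order of $\log(1/\delta)$ parts suffice in dimension $n$. That many can be necessary already in dimension one. Any bound on $\sigma^*$, closed form or numerical, then carries over to such noise.

We have not computed the constant in (\ref{eq:cond}), and the value our proof gives is large. Calibrating a deployed mechanism this way would require a much more careful accounting of constants. We also do not show that the terms $\log(2n)$ and $\log(2/\eta)$ are needed. The dimension enters only through the matrix Chernoff bound and Lemma \ref{lem:crude}.

\begin{thebibliography}{99}
\bibitem{cpSGD} N. Agarwal, A. T. Suresh, F. Yu, S. Kumar, H. B. McMahan. cpSGD: Communication-efficient and differentially-private distributed SGD. NeurIPS, 2018.
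\bibitem{ABBN} S. Artstein, K. Ball, F. Barthe, A. Naor. On the rate of convergence in the entropic central limit theorem. Probab. Theory Related Fields 129, 2004.
\bibitem{AD} J. Awan, J. Dong. Log-concave and multivariate canonical noise distributions for differential privacy. NeurIPS, 2022. arXiv:2206.04572.
\bibitem{BK} K. Balasubramanian, S. Kasiviswanathan. A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728, 2026.
\bibitem{BW} B. Balle, Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. ICML, 2018.
\bibitem{BKL} P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474, 2026.
\bibitem{BH} S. Bobkov, C. Houdr\'e. Isoperimetric constants for product probability measures. Ann. Probab. 25, 1997.
\bibitem{BM} S. Bobkov, M. Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. IEEE Trans. Inform. Theory 57, 2011.
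\bibitem{BGVV} S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou. \emph{Geometry of Isotropic Convex Bodies}. AMS, 2014.
\bibitem{CS} M. J. Colbrook, G. Stepaniants. An affine reverse Faber--Krahn inequality via information decay. arXiv:2611.02279, 2026.
\bibitem{CFP} T. Courtade, M. Fathi, A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. Ann. Inst. H. Poincar\'e Probab. Statist. 55, 2019. arXiv:1703.07707.
\bibitem{DSZ} J. Dong, W. J. Su, L. Zhang. A central limit theorem for differentially private query answering. NeurIPS, 2021. arXiv:2103.08721.
\bibitem{DKMMN} C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: Privacy via distributed noise generation. EUROCRYPT, 2006.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
\bibitem{EMZ} R. Eldan, D. Mikulincer, A. Zhai. The CLT in high dimensions: Quantitative bounds via martingale embedding. Ann. Probab. 48, 2020.
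\bibitem{FK} X. Fang, Y. Koike. Sharp high-dimensional central limit theorems for log-concave distributions. Ann. Inst. H. Poincar\'e Probab. Statist. 60, 2024.
\bibitem{HLLD} M. Hegazy, R. Leluc, C. T. Li, A. Dieuleveut. Compression with exact error distribution for federated learning. AISTATS, 2024.
\bibitem{JB} O. Johnson, A. Barron. Fisher information inequalities and the central limit theorem. Probab. Theory Related Fields 129, 2004.
\bibitem{KLS21} P. Kairouz, Z. Liu, T. Steinke. The distributed discrete Gaussian mechanism for federated learning with secure aggregation. ICML, 2021.
\bibitem{Kla} B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica, 2023.
\bibitem{LP} J. Le Ny, G. J. Pappas. Differentially private filtering. IEEE Trans. Automat. Control 59, 2014.
\bibitem{Mil} E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. Invent. Math. 177, 2009.
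\bibitem{NPV} I. Nourdin, G. Peccati, F. Viens. Comparison inequalities on Wiener space. Stochastic Process. Appl. 124, 2014.
\bibitem{PS} I. Pinelis, A. Sakhanenko. Remarks on inequalities for large deviation probabilities. Theory Probab. Appl. 30, 1986.
\bibitem{Harge} A quantitative reverse Harg\'e inequality and applications in convex geometry. Preprint, arXiv:2612.43060.
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.
\bibitem{V20} S. A. Vinterbo. A closed form scale bound for the $(\epsilon,\delta)$-differentially private Gaussian Mechanism valid for all privacy regimes. arXiv:2012.10523, 2020.
\bibitem{V22} S. A. Vinterbo. Differential privacy for symmetric log-concave mechanisms. AISTATS, 2022. Updated version at arXiv:2202.11393.
\bibitem{Yang} G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, J. Li. Randomized smoothing of all shapes and sizes. ICML, 2020.
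\bibitem{ZF} R. Zamir, M. Feder. On lattice quantization noise. IEEE Trans. Inform. Theory 42, 1996.
\bibitem{ZOZ} X. Zhang, M. Ould Haye, Y. Q. Zhao. Scale analysis and shape selection for the generalized Gaussian mechanism under approximate differential privacy. arXiv:2608.31138, 2026.
\end{thebibliography}

\end{document}
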